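# Optimal Temperature Thresholds for Conditional Mutual Information in Pauli-Decohered Stabilizer Gibbs States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-site decoherence can create long-range conditional mutual information (CMI) in Gibbs states that have no thermodynamic transition. We determine how hot such a state can be. We consider Hamiltonians made of independent commuting Pauli terms, of strength at most one and arbitrary weight, with at most $\mathfrak d$ terms on each site. Under projective Pauli channels, such as complete dephasing, the optimal threshold is exactly $(\mathfrak d-1)\tanh^2\beta=1$. At higher temperatures CMI decays exponentially in every such model, and at lower temperatures a model on a tree has long-range CMI. Under arbitrary single-site Pauli channels, CMI decays for $T\ge10\sqrt{\mathfrak d}$. For cluster states of degree $D$, this lowers the temperature required by Zhang and Gopalakrishnan from order $D^2$ to order $\sqrt D$, for all channels allowed in their theorem. The order is optimal: there are three-dimensional cluster states that teleport a qubit over any distance at $T=\Theta(\sqrt D)$. We also show that the operator norm used in their proof has a separate threshold, at $T=\Theta(D)$.

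---

Local noise can create conditional mutual information (CMI) between distant regions of a state that had none. The decay length of CMI, called the Markov length, governs whether the noise can be undone locally [1]. Zhang and Gopalakrishnan [2] showed that for decohered Gibbs states this length can diverge at a nonzero temperature. They proved that it is finite for commuting Hamiltonians under unital, commutation-preserving channels, above a temperature of order $\mathfrak d^2$, where $\mathfrak d$ is the number of terms on a site. They also showed that cluster states, which have no thermodynamic transition, can have long-range CMI below a temperature set by a fault-tolerance threshold [3,4].

These two results leave a gap that widens with the degree. Later work has proved decay of CMI for non-commuting Gibbs states and their marginals at high temperature [5,6], and for stabilizer Gibbs states under weak noise [7]. A low-temperature example is now known in two dimensions [8]. These results do not locate the transition. Indeed, a theorem that covers the marginals of all local Hamiltonians cannot go below $T$ of order $\mathfrak d$, because a ferromagnet orders there [9].

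In this work we find the highest temperature at which the transition can occur for Pauli Hamiltonians with independent terms, a class that includes all cluster states. Under Pauli channels it is of order $\sqrt{\mathfrak d}$, and under projective Pauli channels we find it exactly. The extremal examples are assembled from known ingredients. Most of the work goes into showing that no other Hamiltonian in the class does better, whatever its geometry and the weight of its terms.

*Definitions*.—A site consists of finitely many qubits. A *stabilizer Hamiltonian* is $H=-\sum_a\lambda_ah_a$, where the $h_a$ are commuting Hermitian Pauli strings and $|\lambda_a|\le1$. It has *degree* $\mathfrak d$ if each site is in the support of at most $\mathfrak d$ terms. It is *independent* if no nonempty product of terms is proportional to the identity. Its partition function is then proportional to $\prod_a\cosh\beta\lambda_a$, so it has no thermodynamic transition. The *cluster Hamiltonian* of a graph has $\lambda_a=1$ and
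$$h_a=X_a\prod_{b\in N(a)}Z_b ,$$
where $N(a)$ is the set of neighbors of $a$. If the graph has maximum degree $D$, this Hamiltonian is independent with $\mathfrak d=D+1$.

We write $\rho\propto e^{-\beta H}$, $T=1/\beta$ and $\theta=\tanh\beta$. For disjoint sets of sites $A,B,C$, we apply a product $\mathcal E$ of single-site channels to $B$ and study
$$I(A:C|B)=S(AB)+S(BC)-S(B)-S(ABC)$$
in the state $\mathcal E[\rho]$, in bits. Further channels on $A$ and on $C$ can only lower it. As in [2], $\partial A$ is the set of terms acting both inside and outside $A$, and the distance $d_{AC}$ is the least number of terms in an overlapping chain from $A$ to $C$. The Markov length is finite if $I(A:C|B)=O(\min(|\partial A|,|\partial C|)\,e^{-d_{AC}/\xi})$ with $\xi$ independent of the system size.

**Definition 1.** A *Pauli channel* on a site applies a random Pauli operator to that site. It is *projective* if the operator is uniform over a subgroup of the site's Pauli group, modulo phases.

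On a qubit, the projective channels are the identity, complete dephasing in the $X$, $Y$ or $Z$ basis, and complete depolarization. The low-temperature example of [2] uses complete $X$ dephasing. For cluster states, general Pauli channels exhaust the class treated by the high-temperature theorem of [2].

**Proposition 1.** For the cluster Hamiltonian of a graph without isolated vertices, every member of a unital, commutation-preserving set of qubit channels is a Pauli channel followed by a single-qubit unitary.

The unitary does not affect CMI. The proof is in Appendix C.

*Long-range CMI at High Temperature*.—We begin with the examples, which limit any improvement of the high-temperature theorem.

**Theorem 1.** (Informal) (a) If $(\mathfrak d-1)\theta^2>1$, there are independent Hamiltonians of degree $\mathfrak d$ on trees that have long-range CMI after complete $X$ dephasing. The same holds for cluster states of maximum degree $D$ if $(D-1)\theta^2>1$.

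(b) If $D$ is four times an odd number and $D\theta^2\ge112$, there are three-dimensional cluster states of maximum degree at most $D$ in which single-qubit $X$ and $Z$ measurements on $B$ leave a Bell pair of fidelity $0.99$ between arbitrarily distant regions of bounded size.

Part (a) embeds the broadcast process on a tree [10]. Part (b) applies the repetition encoding of cluster qubits [11] to the lattice of [3]. In both, a thermal stabilizer supplies about $\theta^2$ bits of information, and the degree limits how many stabilizers can be pooled. The proofs are in Appendix A.

*Finite Markov Length above the Threshold*.—Our main result is that the tree is extremal.

**Theorem 2.** (Informal) Every independent stabilizer Hamiltonian of degree $\mathfrak d$ has a finite Markov length under all projective Pauli channels when
$$(\mathfrak d-1)\tanh^2\beta<1 .$$
Cluster states also have a finite Markov length under complete dephasing in the $Z$ basis and in arbitrary fixed bases of the $XY$ plane when $2D\tanh^2\beta<1$.

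Theorems 1 and 2 give the exact threshold for projective Pauli channels. For cluster states they give $T_c=\sqrt D+O(D^{-1/2})$ as the highest critical temperature under these channels. The second statement of Theorem 2 includes the non-Clifford bases used in measurement-based computation.

The proof, in Appendix B, explores the system outward from $A$. Following the information-percolation method [12,13], each noisy term that we meet is replaced by a perfect term with probability $\theta^2$ and is otherwise deleted. Ordinary percolation would then continue through every site of a perfect term, which for cluster states reaches only $T$ of order $D$. We show that it suffices to continue through one site per perfect term, chosen by Gaussian elimination. The exploration becomes a branching process with mean $(\mathfrak d-1)\theta^2$.

Partial noise does not randomize any site completely, so elimination is not available. A different argument gives the same order of magnitude.

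**Theorem 3.** (Informal) Every independent stabilizer Hamiltonian of degree $\mathfrak d$ has a finite Markov length under all single-site Pauli channels when $T\ge10\sqrt{\mathfrak d}$.

Here we bound CMI by the mean-square effect of a boundary condition in a classical spin glass. We show that this effect contracts at each step away from $C$, using hypercontractivity in the couplings at one site. The proof is in Appendix C.

*Limits of the Operator-Norm Method*.—The proof in [2] bounds CMI by the norm of
$$\mathsf H(A:C|B)=\log\sigma_{AB}+\log\sigma_{BC}-\log\sigma_B-\log\sigma_{ABC},\qquad \sigma=\mathcal E[\rho].$$
This operator has its own threshold.

**Theorem 4.** (Informal) For every stabilizer Hamiltonian of degree $\mathfrak d$, independent or not, $\|\mathsf H(A:C|B)\|$ decays exponentially under all single-site Pauli channels when $T\ge5\mathfrak d$. For the cluster states on trees in Theorem 1(a), it does not decay when $(D-1)\tanh\beta>1$.

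Thus in the window $\sqrt D\ll T\ll D$ the Markov length is finite, but in general this cannot be shown by bounding the operator norm. The norm detects rare outcomes on $B$ that leave a ferromagnet behind, while CMI averages over outcomes. The proof is in Appendix D.

*Discussion*.—For stabilizer Hamiltonians under Pauli channels, the high-temperature theorem of [2] improves from order $\mathfrak d^2$ to order $\mathfrak d$, and the ferromagnet shows that it stops there. With independent terms it improves to order $\sqrt{\mathfrak d}$, and Theorem 1 shows that it stops there. None of these bounds depends on the weight of the terms or on the size of a site.

Some questions remain. The exact constant is attained on trees, and on lattices we have matched only its order. For non-projective Pauli channels our two bounds differ by a factor of about ten. For general non-Pauli channels, including adaptive measurements, we do not know whether the scale is still $\sqrt{\mathfrak d}$.

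## Appendix A: Long-Range CMI on Trees and in Three Dimensions

In all appendices we absorb the sign of $\lambda_a$ into $h_a$ and put $\theta_a=\tanh\beta\lambda_a\in[0,\theta]$. For an independent Hamiltonian on $n$ qubits,
$$\rho=2^{-n}\prod_a(1+\theta_ah_a).\tag{A1}$$

### 1. Proof of Theorem 1(a) (formally Theorem A.1)

Take the rooted tree of depth $L\ge1$ in which every non-leaf vertex has $q\ge2$ children. Place a qubit on each vertex and on each edge, and define
$$H_1=-\sum_{e=uv}X_eZ_uZ_v,\qquad H_2=H_1-\sum_vX_v\prod_{e\ni v}Z_e .$$
Then $H_1$ is independent of degree $q+1$, and $H_2$ is a cluster Hamiltonian with $D=q+1$. Let $A$ be the root, $C$ the leaves and $B$ the remaining qubits, and dephase $B$ completely in the $X$ basis. Here $|\partial A|\le q+1$ and $d_{AC}\ge L$.

**Theorem A.1.** If $\tau=q\theta^2>1$, then for both Hamiltonians and every $L$,
$$I(A:C|B)\ge\tfrac12(1-1/\tau).$$

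*Proof.* Measure $A$ and $C$ in the $Z$ basis, which cannot increase CMI. A product of terms in (A1) affects the outcome distribution only if it acts as $1$ or $X$ on each qubit of $B$, and as $1$ or $Z$ on each qubit of $AC$.

Suppose the product contains the vertex terms of a set $U$. It acts as $Y$ or $Z$ on every edge with exactly one end in $U$, so $U$ is empty or contains all vertices. In the second case it acts as $X$ or $Y$ on the root. Hence $U$ is empty, and the two Hamiltonians give the same distribution.

In this distribution the outcomes at internal vertices are independent of everything else. The other outcomes are generated by drawing uniform signs $z_v$ and setting $y_{uv}=z_uz_v\eta_{uv}$, where the $\eta_{uv}$ are independent signs of mean $\theta$. Since $z_A$ is independent of $y$, we have $I(A:C|B)\ge I(z_A:z_Cy)$.

We now use the Kesten–Stigum second-moment argument [10]. Let
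$$M=(q\theta)^{-L}\sum_{\ell\in C}z_\ell\prod_{e\text{ on the path to }\ell}y_e .$$
Then $\mathbb E[z_AM]=1$. At most $q^{2L-k}$ ordered pairs of paths share exactly $k$ edges, and each pair has correlation $\theta^{2L-2k}$. Thus $\mathbb EM^2\le\sum_{k\ge0}\tau^{-k}$. For $m=\mathbb E[z_A|z_Cy]$, Cauchy–Schwarz gives $\mathbb Em^2\ge1-1/\tau$. Pinsker's inequality gives $I(z_A:z_Cy)\ge\frac12\mathbb Em^2$. ∎

### 2. Proof of Theorem 1(b) (formally Theorem A.2)

We use the following rigorous form of the result of [3].

**Lemma A.1.** (Theorem 2.1 of [4], at noise strength $10^{-6}$) There are finite pieces $G$ of the three-dimensional cluster lattice, of maximum degree at most four, with two marked qubits arbitrarily far apart and the following property. Apply independent $Z$ errors of probability at most $10^{-6}$ to the cluster state $|G\rangle$. Measure each unmarked qubit in a prescribed basis, $X$ or $Z$. After a Pauli correction determined by the outcomes, the marked qubits are in a fixed Bell state with probability at least $1-5006\cdot10^{-6}$.

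Let $m$ be odd. Form $G^{(m)}$ by replacing each vertex of $G$ with $m$ copies and joining all copies of adjacent vertices. Its degree is at most $D=4m$. Let $A$ and $C$ be the copies of the two marked vertices. Let $B$ consist of the other copies, each dephased in the basis prescribed for its vertex.

**Theorem A.2.** If $D\theta^2\ge112$, then local operations on $A$ and $C$, controlled by the outcomes on $B$, extract from the Gibbs state of $G^{(m)}$ a Bell pair of average fidelity at least $0.99$. Moreover $I(A:C|B)\ge1.8$.

*Proof.* Define the isometry $V|\pm\rangle=|\pm\rangle^{\otimes m}$. It sends a $Z$-basis state $|z\rangle$ to the uniform superposition of strings of parity $z$. The amplitudes of $|G^{(m)}\rangle$ depend only on these parities, so $|G^{(m)}\rangle$ is obtained by applying $V$ to each qubit of $|G\rangle$.

By (A1), the Gibbs state is this state with independent $Z$ errors of probability $(1-\theta)/2$. We decode each group of copies as follows.

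- For a vertex measured in $Z$, take the parity of the outcomes. The errors have no effect.
- For a vertex measured in $X$, take the majority of the outcomes.
- For a marked vertex, correct the repetition code by majority and invert $V$.

This reproduces the protocol on $G$ with independent $Z$ errors. By Hoeffding's inequality, their probability is at most $e^{-m\theta^2/2}\le e^{-14}<10^{-6}$. Lemma A.1 gives the fidelity.

Let $A'$ and $C'$ be the corrected qubits. Since $B$ is classical, $I(A:C|B)\ge I(A':C'|B)$. Strong subadditivity gives $S(A'|C'B)\le S(A'|C')$ and $S(A'|B)\ge-S(A'|C')$, so $I(A':C'|B)\ge-2S(A'|C')$. Twirling to a Werner state and using concavity of conditional entropy gives
$$-S(A'|C')\ge1-h_2(0.01)-0.01\log_23>0.9,$$
where $h_2$ is the binary entropy. ∎

## Appendix B: Finite Markov Length under Projective Channels

**Theorem B.1.** Let $\beta>0$, and consider either of the following cases.

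(i) $H$ is independent of degree $\mathfrak d\ge2$, and the channels on $B$ are projective Pauli channels. Put $q=\mathfrak d-1$ and $c=1$.

(ii) $H$ is a cluster Hamiltonian of maximum degree $D\ge1$. Each qubit of $B$ is left alone, completely depolarized, or completely dephased in the $Z$ basis or in a basis of the $XY$ plane. Put $q=D$ and $c=2$.

If $\tau=cq\theta^2<1$, then for all disjoint $A,B,C$,
$$I(A:C|B)\le\min(|\partial A|,|\partial C|)\,\big(\tau e^{1-\tau}\big)^{(d_{AC}-1)/c}.$$

### 1. Preliminaries

From now on we completely depolarize all sites outside $ABC$ and add them to $B$. This does not change CMI. By symmetry it suffices to prove each bound with the prefactor $|\partial A|$. The present subsection applies to case (ii) and to independent Hamiltonians under arbitrary Pauli channels.

We introduce classical registers. Draw uniform signs $s_a$, prepare the state
$$\Pi_s=2^{-n}\prod_a(1+s_ah_a),$$
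and apply $\mathcal E$. Record $y_a=s_a\eta_a$, where the $\eta_a$ are independent signs of mean $\theta_a$.

Let $O\subseteq P$ be sets of terms, and let $\bar P$ be the complement of $P$. The string $(s_O,y_{\bar P})$ is uniform, and given this string the state of $ABC$ is
$$\sigma(s_O,y_{\bar P})=\mathcal E\Big[2^{-n}\prod_{a\in O}(1+s_ah_a)\prod_{a\notin P}(1+\theta_ay_ah_a)\Big].\tag{B1}$$
Information quantities that involve $s$ or $y$ refer to this joint state.

**Lemma B.1.** There are sets $P_a\ni a$ such that
$$I_{\mathcal E[\rho]}(A:C|B)\le\sum_{a\in\partial A}I(y_a:C\,|\,AB\,y_{\bar P_a}).$$

*Proof.* By independence, for each $y$ there is a Pauli string $Q$ with $Qh_aQ=y_ah_a$ for all $a$. For a cluster Hamiltonian we may take $Q$ to be a product of $Z$ operators. In either case $\mathcal E$ commutes with conjugation by $Q$. Given $y$, the state is therefore $Q\,\mathcal E[\rho]\,Q$, and the left side equals $I(A:C|By)$.

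Let $P$ be the set of terms that touch $A$. Given $y_{\bar P}$, region $A$ is maximally mixed and uncorrelated with the rest. Hence
$$I(A:C|By)\le I(Ay_P:C|By_{\bar P})=I(y_P:C|ABy_{\bar P}).$$
Order $P$ and apply the chain rule, with $P_a=\{b\in P:b\ge a\}$. A term supported inside $A$ contributes zero, because measuring it on $A$ reveals $s_a$. ∎

### 2. Replacing Noisy Terms by Perfect Ones

The next lemma extends a classical inequality of Evans and Schulman [14] to quantum side information. We use Frenkel's formula [15]: for positive semidefinite matrices, with natural logarithms,
$$D(\omega\|\sigma)=\operatorname{Tr}(\omega-\sigma)+\int_{-\infty}^{\infty}\frac{\operatorname{Tr}\big((1-t)\omega+t\sigma\big)_-}{|t|\,(t-1)^2}\,dt .\tag{B2}$$
Here $M_\pm\ge0$ are the positive and negative parts of $M$. The use of this formula for contraction inequalities follows [16].

**Lemma B.2.** Let $s$ be a classical sign, correlated with quantum systems $R$ and $C$. Let $y=s\eta$, where $\eta$ is an independent sign of mean $\vartheta$. Then
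$$I(y:C|R)\le\vartheta^2I(s:C|R).$$

*Proof.* We may assume $\vartheta\ne0$, and we use natural logarithms. For $Q=R$ or $RC$, let $\sigma^{(\pm)}$ be the subnormalized states of $Q$ for $s=\pm1$. Put $\sigma=\sigma^{(+)}+\sigma^{(-)}$ and $\delta=\sigma^{(+)}-\sigma^{(-)}$. Define
$$F_Q(u)=\operatorname{Tr}(\delta-u\sigma)_+\quad(u>0),\qquad F_Q(u)=\operatorname{Tr}(\delta-u\sigma)_-\quad(u<0).$$
This function vanishes for $|u|\ge1$. Substituting $t=1+1/(\vartheta u)$ in (B2) gives
$$D(\sigma+\vartheta\delta\|\sigma)=\vartheta\operatorname{Tr}\delta+\int_{-1}^1\frac{\vartheta^2F_Q(u)}{1+\vartheta u}\,du .$$
The average of the left side over $\pm\vartheta$ is $\ln2-S(y|Q)$. Therefore
$$I(y:C|R)=\int_{-1}^1\frac{\vartheta^2}{1-\vartheta^2u^2}\,\big[F_{RC}(u)-F_R(u)\big]\,du .$$
The bracket is nonnegative, since a partial trace cannot increase $\operatorname{Tr}M_\pm$. The weight is at most $\vartheta^2$ times its value at $\vartheta=1$, where $y=s$. ∎

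Call the terms in $P$ *processed* and those in $O$ *open*, and define
$$\Phi(P,O)=I(s_O:C\,|\,AB\,y_{\bar P}).$$

**Lemma B.3.** Let $K$ be a set of unprocessed terms. Let $K'$ contain each $a\in K$ independently with probability $\theta_a^2$. Then
$$\Phi(P,O)\le\mathbb E\,\Phi(P\cup K,O\cup K').$$

*Proof.* By iteration it suffices to treat $K=\{a\}$. Let $R$ consist of $AB$ and the records outside $P\cup K$. The chain rule and Lemma B.2 give
$$\begin{aligned}
\Phi(P,O)&\le I(s_Oy_a:C|R)\\
&\le I(s_O:C|R)+\theta_a^2\,I(s_a:C|Rs_O)\\
&=(1-\theta_a^2)\,\Phi(P\cup K,O)+\theta_a^2\,\Phi(P\cup K,O\cup K).
\end{aligned}$$
This is the claim. ∎

### 3. Pivots

The *pattern* of a Pauli operator is the vector in $\mathbb F_2^O$ that marks the open terms with which it anticommutes.

In case (i), fix generators for the subgroup defining each channel. A *pivot* is a generator that commutes with all unprocessed terms.

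In case (ii), identify terms with vertices. Call a vertex *hidden* if it is depolarized or dephased in the $XY$ plane. Its channel then gives the same output on $|0\rangle$ and $|1\rangle$. At every other vertex these two states pass unchanged. A *pivot* is an operator $X_j$ with $j$ hidden, $j\in P\setminus O$ and $N(j)\subseteq P$.

A *configuration* is a triple $(P,O,J)$, where $J$ is a set of pivots with linearly independent patterns. Let $\mathcal V$ be the span of these patterns. The configuration is *complete* under the following condition.

- In case (i), the pattern of every generator lies in $\mathcal V$.
- In case (ii), $N(O)\subseteq P$, and the pattern of $X_j$ lies in $\mathcal V$ for every hidden $j\in N(O)\setminus O$.

**Lemma B.4.** Every configuration satisfies $\Phi(P,O)\le|O|-|J|$. If it is complete and no open term touches $C$, then $\Phi(P,O)=0$.

*Proof.* Conjugating the argument of $\mathcal E$ in (B1) by a pivot flips $s_O$ according to its pattern. It also leaves the output unchanged. In case (i) this is because the channel averages over a group containing the pivot. In case (ii) it is because the argument commutes with $Z_j$ and $j$ is hidden.

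Hence (B1) depends on $s_O$ only through its class $\bar s$ modulo $\mathcal V$, and
$$\Phi(P,O)=I(\bar s:C|ABy_{\bar P})\le S(\bar s|ABy_{\bar P})\le|O|-|J| .$$
Now assume that the configuration is complete and that no open term touches $C$.

*Case (i).* For $U\subseteq O$, write $h_U=\prod_{a\in U}h_a$ and $s^U=\prod_{a\in U}s_a$. Averaging (B1) over flips in $\mathcal V$ replaces its first product by
$$\sum_{U\in\mathcal V^\perp}s^Uh_U .$$
By completeness, each of these $h_U$ commutes with every Kraus operator of $\mathcal E$. Thus $h_U\sigma=s^U\sigma$ for $U\in\mathcal V^\perp$. These operators are supported on $AB$, and their eigenvalues determine $\bar s$. So $S(\bar s|ABy_{\bar P})=0$.

*Case (ii).* The argument of $\mathcal E$ in (B1) is obtained by applying controlled-$Z$ gates along all edges to a product state. In that product state the qubits of $P\setminus O$ are maximally mixed. We regard them as having uniform $Z$ eigenvalues $z_j=\pm1$.

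Since $N(O)\subseteq P$, given $z$ the qubits of $O$ decouple from the rest. They form the cluster state of the induced subgraph, with stabilizer signs
$$t_a=s_a\,v_a\,k_a\qquad(a\in O).$$
Here $k_a$ is the product of $z_j$ over the hidden neighbors of $a$ outside $O$, and $v_a$ is the product over its other neighbors outside $O$. The string $t$ is uniform and independent of $(z,y_{\bar P})$.

A pivot vertex is hidden and has no neighbor outside $P$. Its value $z_j$ therefore does not affect any output outside $O$. By completeness, these values make $k$ uniform on $\mathcal V$, whatever the other $z_j$ are. The joint state is thus a product of three parts: $t$ with the outputs on $O$; the string $k$; and $v$ with $y_{\bar P}$ and the outputs outside $O$.

Region $C$ belongs to the third part, and $v$ can be read from $AB$. Hence $\Phi(P,O)\le I(t\,k\,v:C|ABy_{\bar P})=0$. ∎

### 4. Proof of Theorem 2 (formally Theorem B.1)

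Define the *weight* $w$ of a configuration as $|O|-|J|$ in case (i). In case (ii), add to this the number of open vertices that have an unprocessed neighbor. Put
$$\gamma=\tau^{-1/c}>1,\qquad\kappa=(\tau e^{1-\tau})^{1/c}<1,\qquad f(w)=\frac{\gamma^w-1}{\gamma-1}\ge w .$$
We prove by induction on $r$ that, whenever the supports of all open terms are at distance at least $r$ from $C$,
$$\Phi(P,O)\le\kappa^rf(w).\tag{B3}$$

Lemma B.4 gives (B3) for $r=0$, and for complete configurations when $r\ge1$. For an incomplete configuration we choose a set $K$ of terms to process.

- In case (i), choose a generator whose pattern is outside $\mathcal V$. Let $K$ be the unprocessed terms that anticommute with it, and add it to $J$. It anticommutes with some open term, so $|K|\le\mathfrak d-1$.
- In case (ii), if an open vertex $a$ has an unprocessed neighbor, let $K=N(a)\setminus P$. Otherwise choose a hidden $j\in N(O)\setminus O$ for which the pattern of $X_j$ is outside $\mathcal V$. Let $K=N(j)\setminus P$, and add $X_j$ to $J$. Either way $|K|\le D$.

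Apply Lemma B.3 to $K$. The added operator becomes a pivot, and old pivots remain pivots. Patterns remain linearly independent when $O$ grows. We therefore obtain a new configuration, of weight
$$w'\le w-1+c|K'| .$$
Every term of $K$ overlaps an old open term, so the new open terms are at distance at least $r-1$ from $C$. Moreover,
$$\mathbb E\gamma^{w'}\le\gamma^{w-1}\big(1+\theta^2(\gamma^c-1)\big)^q\le\gamma^{w-1}e^{(1-\tau)/c}=\kappa\gamma^w .$$
Hence $\mathbb Ef(w')\le\kappa f(w)$, which proves (B3).

The configuration $(P_a,\{a\},\emptyset)$ has weight at most $c$. For $a\in\partial A$, its open term is at distance at least $d_{AC}-1$ from $C$. Lemmas B.1 and B.2 now give
$$I(A:C|B)\le\theta^2\sum_{a\in\partial A}\Phi(P_a,\{a\})\le\theta^2f(c)\,|\partial A|\,\kappa^{d_{AC}-1}.$$
In case (i), $\theta^2f(1)\le1$. In case (ii), $\theta^2f(2)=\theta^2+\theta/\sqrt{2D}\le1$. ∎

Case (i) used only that each generator anticommutes with at most $q+1$ terms. For a cluster state with $D\ge2$ and no $Y$ dephasing, the generators can be chosen among the $X_j$ and $Z_j$, so we may take $q=D-1$. This matches Theorem A.1 exactly.

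### 5. Comparison with Refs. [12,13,17]

Polyanskiy and Wu [12] and Abbe and Boix-Adserà [13] bound information in classical inference problems by percolation probabilities. Lemma B.3 is a quantum version of their comparison between noise and erasure. In their bounds a retained observation connects all of its variables. For terms of weight $k$, the resulting condition on a general interaction graph is $(\mathfrak d-1)(k-1)\theta^2<1$. The pivots remove the factor $k-1$, which for cluster states is the difference between $D$ and $\sqrt D$. The idea of following one constraint at a time is related to the counting of irreducible clusters by Dumer, Kovalev and Pryadko [17], who use it to bound decoding thresholds at low noise.

## Appendix C: Finite Markov Length under Arbitrary Pauli Channels

**Theorem C.1.** Let $H$ be independent of degree $\mathfrak d$, and let $\mathcal E$ be a product of single-site Pauli channels. If $\beta^2\mathfrak d\le1/100$, then for all disjoint $A,B,C$,
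$$I(A:C|B)\le\min(|\partial A|,|\partial C|)\,(67\beta^2\mathfrak d)^{d_{AC}-1}.$$

### 1. Proof of Proposition 1

Commutation preservation [2, Definition 1] requires that any two products of terms still commute after the channels on any subset of sites are applied. Take the subset to be one vertex $j$, and let $b$ be a neighbor of $j$.

The operators $h_j$, $h_b$ and $h_jh_b$ act on $j$ as $X$, $Z$ and $Y$. They commute, so their factors outside $j$ anticommute pairwise. Hence $\mathcal E_j[X]$, $\mathcal E_j[Y]$ and $\mathcal E_j[Z]$ must anticommute pairwise. These matrices are traceless and Hermitian, so their Bloch vectors are orthogonal.

After a rotation of the output, the unital channel $\mathcal E_j$ is therefore diagonal in the Pauli basis. Its Choi matrix is then Bell diagonal, so it is a Pauli channel. ∎

### 2. Converting to a Classical Spin Glass

For a Pauli error $e$, taken modulo phases, let $\chi_a(e)=\pm1$ be its commutation sign with $h_a$. A *character* is a homomorphism $\psi$ from errors to signs. It factorizes over sites as $\psi(e)=\prod_j\psi_j(e_j)$, and its support is the set of sites with nontrivial $\psi_j$.

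For a product distribution $\mu$ on errors and a set $\Lambda$ of terms, define
$$\langle\psi\rangle_\mu=\frac{\mathbb E_{e\sim\mu}\,\psi(e)\prod_{a\in\Lambda}(1+\theta_a\eta_a\chi_a(e))}{\mathbb E_{e\sim\mu}\prod_{a\in\Lambda}(1+\theta_a\eta_a\chi_a(e))}.\tag{C1}$$
This is the usual statistical-mechanical model of decoding [18], with the signs $\eta_a$ as quenched disorder. Let
$$g_r=\sup\ \mathbb E_\eta\big(\langle\psi\rangle_\mu-\langle\psi\rangle_{\mu'}\big)^2 .$$
The supremum is over all $\Lambda$, all product distributions $\mu,\mu'$ that agree outside $C$, and all characters supported at distance at least $r$ from $C$. Clearly $g_0\le4$.

**Lemma C.1.** For $a\in\partial A$ and $P\ni a$,
$$I(y_a:C|ABy_{\bar P})\le\frac{\sinh^2\beta}{\ln2}\,g_{d_{AC}-1}.$$

*Proof.* Let $e$ be trivial on $A$, drawn from the channels on $B$, and uniform on $C$. The states $\Pi_s$ have orthogonal supports, and $e$ maps $\Pi_s$ to $\Pi_{s\chi(e)}$.

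As side information, $AB$ is therefore equivalent to the classical string $s'=s\chi(e)$, and $ABC$ is equivalent to $(s',e_C)$. The string $s'$ is uniform and independent of $(e,\eta)$. With $\tilde y_b=s'_by_b=\eta_b\chi_b(e)$, the left side of the lemma equals $I(\tilde y_a:e_C|\tilde y_{\bar P})$.

Let $m=\mathbb E[\chi_a|\tilde y_{\bar P}]$ and $m'=\mathbb E[\chi_a|\tilde y_{\bar P}e_C]$. Bounding relative entropy by the chi-squared divergence gives
$$I(\tilde y_a:e_C|\tilde y_{\bar P})\le\frac{\theta^2}{(1-\theta^2)\ln2}\,\mathbb E(m-m')^2 .$$
Condition on the true error and translate the error variable by it. Up to a common sign, $m$ and $m'$ become averages of the form (C1), with $\Lambda=\bar P$ and with priors that differ only on $C$. These priors do not depend on $\eta$. Thus $\mathbb E(m-m')^2\le g_{d_{AC}-1}$. ∎

### 3. Removing One Site

Let $\psi$ be supported at distance at least $r\ge1$ from $C$. Order the sites of its support, and let $b_j$ be the mean of $\psi_j$ under $\mu_j=\mu'_j$. Telescoping gives
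$$\psi=\prod_jb_j+\sum_j\Big(\prod_{i<j}b_i\Big)(\psi_j-b_j)\,\varphi_j,\qquad\varphi_j=\prod_{i>j}\psi_i .\tag{C2}$$
Sites with $|b_j|=1$ contribute nothing to the sum. Fix another site $j$, and let $K$ be the set of terms of $\Lambda$ that touch it, so that $|K|\le\mathfrak d$.

The signed measure $\alpha=(\psi_j-b_j)\mu_j/(1-b_j^2)$ has total mass zero, and $|\alpha|$ is a probability measure. Let $\nu$ be the distribution that (C1) assigns to the errors outside $j$ when the terms of $K$ are removed. It does not depend on $\eta_K$. With $W(e)=\prod_{a\in K}(1+\theta_a\eta_a\chi_a(e))$, we have
$$\langle(\psi_j-b_j)\varphi_j\rangle_\mu=(1-b_j^2)\,\frac{\mathcal N}{\mathcal Z},\qquad\mathcal N=(\alpha\otimes\nu)(\varphi_jW),\quad\mathcal Z=(\mu_j\otimes\nu)(W).$$
Use primes for the same quantities with $\mu'$, and put
$$\Delta_j=\frac{\mathcal N}{\mathcal Z}-\frac{\mathcal N'}{\mathcal Z'}=\frac{\mathcal N-\mathcal N'}{\mathcal Z}-\frac{\mathcal N'(\mathcal Z-\mathcal Z')}{\mathcal Z\mathcal Z'}.\tag{C3}$$
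Since $1-b_j^2\le2(1-|b_j|)$, the numbers $(1-b_j^2)\prod_{i<j}|b_i|$ sum to at most two. Hence, for any norm on functions of $\eta$,
$$\big\|\langle\psi\rangle_\mu-\langle\psi\rangle_{\mu'}\big\|\le2\max_j\|\Delta_j\| .\tag{C4}$$
This step removes the dependence on the weight of the terms.

Expanding $W$ shows that both $\mathcal N-\mathcal N'$ and $\mathcal Z-\mathcal Z'$ have the form
$$\sum_{\emptyset\ne U\subseteq K}c_U\,(\nu-\nu')(\psi_U)\prod_{a\in U}\theta_a\eta_a .\tag{C5}$$
Here $|c_U|\le1$, and each $\psi_U$ is a character that is trivial at $j$ and supported at distance at least $r-1$ from $C$. The empty set drops out of $\mathcal N-\mathcal N'$ because $\alpha$ has mass zero. It drops out of $\mathcal Z-\mathcal Z'$ because $\nu$ and $\nu'$ both have mass one.

**Lemma C.2.** If $x=\beta^2\mathfrak d\le1/100$, then $g_r\le67x\,g_{r-1}$ for all $r\ge1$.

*Proof.* Fix the signs outside $K$, and let $\mathbb E_0$ be the uniform average over $\eta_K$. The true distribution of $\eta_K$ has density $W_0=\prod_{a\in K}(1+\theta_a\eta_a)$ with respect to this average.

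Both $\mathcal Z$ and $\mathcal Z'$ are averages of $W(e)$ over distributions that do not depend on $\eta_K$, and $|\mathcal N'|$ is at most such an average. We apply Jensen's inequality to the powers $4$ and $-4$. Write $1\pm\theta_a=e^{\pm\beta_a}/\cosh\beta_a$ with $0\le\beta_a\le\beta$. Averaging each sign separately then gives
$$\begin{aligned}
\mathbb E_0\big[W_0^2\mathcal Z^{-4}\big]&\le(\cosh^2\beta\,\cosh6\beta)^{\mathfrak d}\le e^{20x},\\
\mathbb E_0\big[W_0^2\mathcal N'^4\mathcal Z^{-4}\mathcal Z'^{-4}\big]&\le(\cosh^2\beta\,\cosh14\beta)^{\mathfrak d}\le e^{100x}.
\end{aligned}\tag{C6}$$

Bonami's hypercontractive inequality [19] states that a polynomial $F=\sum_U\hat F_U\prod_{a\in U}\eta_a$ in uniform signs obeys
$$(\mathbb E_0F^4)^{1/2}\le\sum_U3^{|U|}\hat F_U^2 .$$
Apply it to either polynomial (C5), and average over the signs outside $K$. The measures $\nu,\nu'$ are among those in the definition of $g_{r-1}$, so
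$$\mathbb E\,(\mathbb E_0F^4)^{1/2}\le\big((1+3\theta^2)^{\mathfrak d}-1\big)g_{r-1}\le(e^{3x}-1)\,g_{r-1}.\tag{C7}$$

Each of the two terms in (C3) is such a polynomial $F$ times a factor $G$. Cauchy–Schwarz gives
$$\mathbb E_0[W_0G^2F^2]\le(\mathbb E_0W_0^2G^4)^{1/2}(\mathbb E_0F^4)^{1/2}.$$
The bounds (C6) hold for all values of the signs outside $K$. Together with (C7), they give
$$(\mathbb E\Delta_j^2)^{1/2}\le(e^{5x}+e^{25x})\sqrt{(e^{3x}-1)\,g_{r-1}} .$$
By (C4),
$$g_r\le4(e^{5x}+e^{25x})^2(e^{3x}-1)\,g_{r-1}.$$
The coefficient divided by $x$ is increasing in $x$, and at $x=1/100$ it is less than $67$. ∎

### 4. Proof of Theorem 3 (formally Theorem C.1)

Lemmas B.1, C.1 and C.2 give
$$I(A:C|B)\le\frac{4\sinh^2\beta}{\ln2}\,|\partial A|\,(67\beta^2\mathfrak d)^{d_{AC}-1}.$$
The first factor is less than one, since $\beta\le1/10$. ∎

### 5. Comparison with Refs. [20,21]

The relevance of the sum of squared couplings is familiar from spin glasses with pair interactions [20]. Averaged correlation decay for sparse generator-matrix codes at high noise was proved by Kudekar and Macris [21]. Lemma C.2 obtains the square-root scale uniformly in the weight of the interactions and in the single-site priors. Both are needed here, since cluster terms have weight up to $D+1$ and the priors encode arbitrary Pauli channels.

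## Appendix D: The Threshold for the Operator Norm

**Theorem D.1.** (a) Let $H$ be any stabilizer Hamiltonian of degree $\mathfrak d$, and let $\mathcal E$ be a product of single-site Pauli channels. If $\beta\mathfrak d\le1/5$, then
$$I(A:C|B)\le\|\mathsf H(A:C|B)\|\le2\min(|\partial A|,|\partial C|)\,(3/4)^{d_{AC}-1}.$$

(b) For the two models of Appendix A.1 with $q\theta>1$, there is a constant $m_*>0$ such that $\|\mathsf H(A:C|B)\|\ge\log(1+m_*)$ at every depth.

### 1. Preliminaries

For $R\in\{\emptyset,A,C,AC\}$, let $\mu_R$ be the error distribution that is uniform on $R$, given by the channels on $B$, and trivial elsewhere. Tracing out a region amounts to applying a uniform Pauli error to it, up to dimension factors that cancel in $\mathsf H$. On a joint eigenspace $h_a=\eta_a$, the operator $\mathsf H(A:C|B)$ therefore has eigenvalue
$$\log\frac{\Xi_A\,\Xi_C}{\Xi_{AC}\,\Xi_\emptyset},\qquad\Xi_R=\mathbb E_{e\sim\mu_R}\prod_a(1+\theta_a\eta_a\chi_a(e)).\tag{D1}$$

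### 2. Proof of Theorem 4 (formally Theorem D.1)

(a) The first inequality follows from $I(A:C|B)=-\operatorname{Tr}[\sigma\mathsf H]$. For the second, let $\hat g_r$ be the supremum of $|\langle\psi\rangle_\mu-\langle\psi\rangle_{\mu'}|$ over all signs $\eta$ and over the same data as in $g_r$. Put $\epsilon=(1+\theta)^{\mathfrak d}-1\le e^{1/5}-1$.

In (C3) we have $\mathcal Z,\mathcal Z'\ge1-\epsilon$ and $|\mathcal N'|\le\epsilon$. Each polynomial (C5) is at most $\epsilon\hat g_{r-1}$ in absolute value. By (C4),
$$\hat g_r\le\frac{2\epsilon}{(1-\epsilon)^2}\,\hat g_{r-1}\le\tfrac34\,\hat g_{r-1},\qquad\hat g_0\le2 .$$

If the terms of $\partial A$ are omitted, each $\Xi_R$ factorizes between $A$ and its complement, and (D1) vanishes. Restore these terms one at a time. Restoring $a$ multiplies $\Xi_R$ by $1+\theta_a\eta_a\langle\chi_a\rangle_{\mu_R}$, where the average uses the terms already present. The priors $\mu_A,\mu_{AC}$ agree outside $C$, as do $\mu_\emptyset,\mu_C$. Each step therefore changes (D1) by at most
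$$\frac{2\theta}{(1-\theta)\ln2}\,\hat g_{d_{AC}-1}\le2\,(3/4)^{d_{AC}-1},$$
where we used $\theta\le1/5$.

(b) Take the eigenspace with all $\eta_a=1$. The edge terms depend only on the $X$ components of the errors at vertices. They form a ferromagnetic Ising model on the tree, with the spins of $AC\setminus R$ fixed to $+1$ and the other spins averaged uniformly.

If $R\supseteq C$, averaging from the leaves inward gives one. The ratio of the values for $R=\emptyset$ and $R=A$ is $1+m_L$, where $m_L$ is the root magnetization when all leaves are $+1$.

For $H_2$, the vertex terms depend on separate, independent components of the error. Their factor is $1+\theta^{n_V}$ if $R=\emptyset$, where $n_V$ is the number of tree vertices, and is one otherwise. For both Hamiltonians, (D1) is thus at most $-\log(1+m_L)$.

Finally, $m_L=\tanh u_L$, where $u_0=\infty$ and
$$u_{L+1}=q\operatorname{artanh}(\theta\tanh u_L).$$
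This map is increasing and bounded, and its slope at zero is $q\theta>1$. It therefore has a fixed point $u_*>0$, and $m_L\ge m_*=\tanh u_*$ for all $L$. ∎
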